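# Dual Reuse in Preference Completion: Alternating SVMs as a Convex Solver at Any Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study AltSVM, the collaborative ranking algorithm of Park, Neeman, Zhang, Sanghavi and Dhillon. It is presented as alternating minimization of a non-convex objective. However, it takes only finitely many dual coordinate steps on each subproblem, and it carries the dual variables over to the next round. We ask what this algorithm computes, and give two answers that hold for arbitrary data and every rank $r\ge1$ once the iterates are slightly perturbed:

*(a)* with few steps per subproblem, AltSVM can rest only at near-optimal solutions of the *convex* nuclear norm program. It leaves strict local minima that trap exact alternating minimization;

*(b)* with shorter steps and a cap on the norm of the factors, its averaged iterates solve the convex program to accuracy $\epsilon$ in $\tilde O(\epsilon^{-2})$ rounds, from any initialization. This holds even for $r=1$, whatever the rank of the solution.

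## 1 Introduction

This paper concerns the problem of fitting a users × items score matrix to pairwise comparisons. Park et al. [1] give two methods for it: a convex program, which they analyze statistically, and a scalable non-convex method called AltSVM. The latter writes the scores as $UV^\top$ and updates $U$ and $V$ in turn, each by dual coordinate descent on a support vector machine.

A remark on the implementation [1, §4.2] explains that each subproblem starts from its previous dual variables. This looks like an ordinary warm start, but it changes the dynamics. The two dual vectors define sparse matrices $A$ and $B$, and the subproblems begin by resetting
$$V\leftarrow B^\top U,\qquad U\leftarrow AV .$$
This is a power iteration. At a stationary point $A=B$, and the point solves the convex program exactly when $\|A\|_{\rm op}\le1$. At every other stationary point, local minima included, the power iteration is unstable. An exact subproblem solver can adjust the dual variables quickly enough to suppress the instability. We show that a few coordinate steps cannot.

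**Our contributions:**

**(a)** *An analysis of the published update rule.* Suppose that each user and item takes part in at most $\nu$ steps per subproblem, that the factors have rows of norm at most $\rho$, and that the regularization parameter $\lambda$ is large compared with $\nu\rho^2$. Then the perturbed algorithm can rest only at values within a factor $1+\tilde O(\rho\sqrt{\nu/\lambda})$ of the convex optimum (Theorem 3.1). In an example it leaves a trap for exact alternating minimization even when each subproblem samples a fraction of order $1/\log^2 n$ of the data (Proposition 3.2).

**(b)** *Global convergence of a damped version.* We keep both dual vectors and the random coordinate order, shorten the steps, and cap the norm of the factors. The dual variables then approach the dual optimum of the convex program, and the averaged scores approach its optimal value (Theorem 4.1). The algorithm never increases its rank and calls no eigenvalue routine.

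Both results depend only logarithmically on the size of the perturbation.

### 1.1 Related Work

**Non-convex collaborative ranking.** The guarantees of [1] and of Negahban et al. [2] concern convex estimators. The closest non-convex result is that of Sankagiri et al. [3]. They prove linear convergence of projected gradient descent given a warm start, an incoherent low-rank model, uniform sampling and noiseless comparison probabilities. We know of no earlier global guarantee for AltSVM.

**Factored formulations.** Global guarantees for factorizations usually exclude spurious local minima, either through a statistical model [4] or through a rank of order the square root of the number of constraints [5]. Other methods test the standard certificate $\|A\|_{\rm op}\le1$ and add a column when it fails [6]. Our results allow spurious local minima to exist and keep the rank fixed.

**Alternating minimization as a power method.** Jain et al. [7] and Hardt [8] view alternating least squares as a noisy power method for the *true score matrix*. The matrix in our power iteration is the *dual* matrix, and no true matrix is assumed.

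**Convex solvers with rank-one steps.** Frank–Wolfe [9] and dual subgradient methods [10] also average rank-one matrices, each obtained from a leading singular vector computation. The standard Frank–Wolfe analysis needs $\tilde O(\epsilon^{-2})$ matrix–vector products with the power method and $\tilde O(\epsilon^{-3/2})$ with Lanczos. Theorem 4.1 matches the first exponent. Its novelty is that a fixed-rank alternating method solves the convex program at all. The averaging step of its proof is the usual one for dual methods.

**Instability.** Slow auxiliary variables are known to change which equilibria are stable, in minimax optimization [11] and in analog spin systems [12]. We borrow the coupling of two perturbed trajectories from Jin et al. [13], who use it to escape saddle points.

## 2 Problem Formulation

There are $d_1$ users, $d_2$ items and $m\ge1$ comparisons; put $d=d_1+d_2$. A comparison $e=(i,j,k)$ records that user $i$ prefers item $j$ to item $k$. Let $A_e$ be the $d_1\times d_2$ matrix with $\langle A_e,X\rangle=X_{ij}-X_{ik}$, and call this number the margin $z_e(X)$. Norms without a subscript are Euclidean or Frobenius. With the squared hinge loss used in [1], the convex objective (in penalized form) and the factored objective are
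$$P(X)=\sum_e(1-z_e(X))_+^2+\lambda\|X\|_*,$$
$$F(U,V)=\sum_e(1-z_e(UV^\top))_+^2+\frac\lambda2\left(\|U\|^2+\|V\|^2\right),$$
where $U$ and $V$ have $r$ columns. Let $X^*$ be any minimizer of $P$, and let $P^*=P(X^*)$. Then $F(U,V)\ge P(UV^\top)\ge P^*$.

Put $c=\lambda/2$, $A(a)=\sum_ea_eA_e$ and $D(a)=\sum_ea_e-\frac c2\|a\|^2$. Then
$$\frac1\lambda\sum_e(1-z_e(X))_+^2=\max_{a\ge0}\ D(a)-\langle A(a),X\rangle ,\tag{1}$$
and the maximizer is $a(X)=(1-z(X))_+/c$. We need three standard facts.

**Lemma 2.1.**

*(i) We have $\lambda\|X^*\|_*\le P^*\le m$, and for every $a\ge0$,*
$$\lambda D(a)\le P^*+\lambda\|X^*\|_*(\|A(a)\|_{\rm op}-1)\le\max\{1,\|A(a)\|_{\rm op}\}\,P^*.$$

*(ii) The vector $a^*=a(X^*)$ satisfies $\|A(a^*)\|_{\rm op}\le1$ and $\lambda D(a^*)=P^*$.*

*(iii) Let $a=a(UV^\top)$. Then $(U,V)$ is stationary for $F$ if and only if $U=A(a)V$ and $V=A(a)^\top U$. In that case $F(U,V)=\lambda D(a)$ and $\|U\|^2=\|V\|^2\le m/\lambda$.*

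*Proof.* For (i), use $P(0)=m$ and apply (1) at $X^*$. The gradient of the loss is $-\lambda A(a(X))$. Hence $A(a^*)$ is a subgradient of the nuclear norm at $X^*$, which with (1) gives (ii). The same gradient gives the equations in (iii). They imply $\langle A(a),UV^\top\rangle=\|U\|^2=\|V\|^2$, and the rest follows from (1) and $D\le m/\lambda$. ∎

### 2.1 The algorithm

We pad $U$ and $V$ with zero rows so that both are $d\times r$, and call them *factors* of user type and item type. Let
$$H_e=\begin{pmatrix}0&A_e\\A_e^\top&0\end{pmatrix},\qquad H(a)=\sum_ea_eH_e .$$
The matrix $H(a)$ exchanges the two types and has the same operator norm as $A(a)$. Two factors $W,Y$ of opposite types define a score matrix $UV^\top$ with margins $\langle Y,H_eW\rangle$.

> **Algorithm 1 (AltSVM).** Start from a user factor $W_0$ and $a_{-1}=a_0=0$. For each half-round $t=1,2,\dots$:
>
> 1. Set $a\leftarrow a_{t-2}$. Maintain the *working factor* $Y=H(a)W_{t-1}$ as $a$ changes.
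> 2. Repeat $S$ times: draw $e$ uniformly and, with $\eta_e=1/(c+\|H_eW_{t-1}\|^2)$, set
> $$a_e\leftarrow\Big(a_e+\eta_e\big(1-\langle Y,H_eW_{t-1}\rangle-ca_e\big)\Big)_+ .$$
> 3. Set $a_t\leftarrow a$ and $W_t\leftarrow Y+\xi_t$.

With $\xi_t=0$, this is Algorithm 1 of [1] on one thread. Step 2 is exact coordinate minimization of the dual problems (7) and (9) there, and the even and odd $a_t$ are the vectors called $\alpha$ and $\beta$. Immediately after a step on $e$,
$$a_e=\big(1-\langle Y,H_eW_{t-1}\rangle\big)_+/c.\tag{2}$$

Every stationary point of $F$, with both dual vectors equal to $a(UV^\top)$, is a fixed point of the unperturbed algorithm. Some perturbation is therefore needed for a result that covers all starting points. We take the $\xi_t$ independent and uniform on the ball of radius $\delta\le1$ among factors of the appropriate type. Write $\sigma_t=\|H(a_t)\|_{\rm op}$.

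## 3 AltSVM with Finitely Many Steps

### 3.1 Analytic results

Fix $\rho,\nu\ge1$, and put
$$\kappa=\frac{\nu\rho^2}\lambda,\qquad b=\Big\lfloor\frac1{24\sqrt\kappa}\Big\rfloor .$$
Fix also a time $t\ge1$, and condition on the comparisons drawn in step 2.

**Assumption 3.1.** *We have $b\ge1$, and no user or item takes part in more than $\nu$ steps of any one of the half-rounds $t+1,\dots,t+b$.*

The second condition always holds with $\nu=S$. If each user and item occurs in at most $n_{\max}$ comparisons, it holds with high probability for $\nu=O(Sn_{\max}/m+\log(db))$.

We say that the run *rests at time $t$* if:

- **(R1)** the entries of $a_{t-1}$ and $a_t$ are at most $6\rho^2/\lambda$, and $\|H(a_t-a_{t-1})\|_{\rm op}\le\sqrt\kappa$;
- **(R2)** all rows of $W_t,\dots,W_{t+b}$, and of the working factors in half-rounds $t+1,\dots,t+b$, have norm at most $\rho$.

Resting is much weaker than convergence. In particular, a run rests if its factors and dual vectors stay close, for $b$ half-rounds, to those of a stationary point whose rows have norm less than $\rho$. By Lemma 2.1(iii), $\lambda D(a_t)$ is then close to the value of $F$ at that point.

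**Theorem 3.1.** *Under Assumption 3.1, the following hold for any data and any rank $r\ge1$.*

*(a) Conditionally on the run before $\xi_t$ is drawn, the probability of resting at time $t$ is at most $3\rho d\sqrt r\,\delta^{-1}\max\{1,\sigma_t\}^{-b}$. Consequently, for $\pi\in(0,1)$, with probability at least $1-\pi$ either the run does not rest at time $t$ or*
$$\lambda D(a_t)\le\exp\Big(48\sqrt\kappa\,\log\frac{3\rho d\sqrt r}{\delta\pi}\Big)\,P^* .$$

*(b) Suppose that, before $\xi_t$ is added, the run is at a stationary point with $F=P^*$ whose rows have norm at most $\rho/2$. If $\delta\le\rho/(12b)$, then the run rests at time $t$, and every factor in (R2) is within $6b\delta$ of its stationary value.*

The benchmark $P^*$ is the optimum over all ranks, and the curvature of $F$ plays no role. If $r$ is too small to approximate $P^*$, the algorithm leaves even the global minimizer of $F$.

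### 3.2 Comparison to exact alternating minimization

The next example shows that the escape is caused by the reused dual variables. The perturbation alone does not produce it.

**Proposition 3.2.** *Fix $0<\mu<1/10$. There are constants $C,c_0>0$ such that, for every large multiple $n$ of $5$, there is an instance with $r=1$, $2n$ users and $4n$ items that has the following properties.*

*All comparisons agree with one ranking. Nevertheless $F$ has a strict local minimum, with rows of norm less than $1$, that misorders one sixth of them and has $F\ge P^*/(10\mu)$. Starting there with $\delta=n^{-C}$:*

*(i) exact alternating minimization, perturbed by the $\xi_t$, stays within distance $1/n$ forever;*

*(ii) Algorithm 1 with $S\le c_0m/\log^2n$ produces a row of norm greater than $2$ within $O(\log n)$ half-rounds, with probability $1-o(1)$.*

## 4 Damped Implementation

Theorem 3.1 does not say where the algorithm goes after it leaves. To obtain convergence we make two changes.

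1. We replace every $\eta_e$ by a small constant $\eta$.
2. We use the working factor $Y=\Pi(H(a)W_{t-1})$, where $\Pi$ is the projection onto the Frobenius ball of radius $R$, and $R^2\ge\max\{1,m/\lambda\}$.

We call the result *damped AltSVM*. By Lemma 2.1(iii), all stationary points of $F$ remain fixed points. The norm of $H(a)W_{t-1}$ can be updated incrementally, so a coordinate step still costs $O(r)$.

Let $X_t$ be the score matrix of the pair $W_{t-1},W_t$. Put $\bar\eta=\eta S/m$ and $q=\sqrt{1-c\bar\eta}$. The output is the moving average
$$\bar X_T=\sum_{t=1}^Tw_tX_t,\qquad w_t=\frac{q^{T-t}}{\sum_{s=1}^Tq^{T-s}} .$$

**Theorem 4.1.** *There is a fixed polynomial $K_0$ in $m,S,R,\lambda,1/\lambda$ with the following property. Take any data, any $r,S\ge1$, and any $W_0$ with $\|W_0\|\le R$. If $0<\delta\le\eta\le1/K_0$ and $T\ge\frac{4m}{\lambda\eta S}\log\frac1\eta$, then damped AltSVM satisfies*
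$$\mathbb E\,P(\bar X_T)-P^*+\mathbb E\|a_T-a^*\|^2\le K_0\sqrt\eta\,\log\frac{dr}\delta .$$

With $\delta=\eta$, accuracy $\epsilon$ takes $\tilde O(\epsilon^{-2})$ half-rounds, up to a polynomial in the parameters above. Each half-round costs $O((m+S+d)r)$.

The dual guarantee is for the last iterate. Primal averaging cannot be avoided in general, because $X_t$ has rank at most $r$ while every minimizer of $P$ may have larger rank.

The proof uses nothing about the $A_e$ except $\|A_e\|_{\rm op}\le\sqrt2$. It therefore covers other linear measurements, such as binary ratings. It also extends to the ordinary hinge loss, where exact alternating minimization faces a non-smooth objective.

**Corollary 4.2.** *Replace the loss by $(1-z)_+$. In damped AltSVM, put $c=0$ and clip each $a_e$ to $[0,1/\lambda]$. If $T\ge K_0^2$ and $0<\delta\le\eta=T^{-3/4}$, then*
$$\mathbb E\,P\Big(\frac1T\sum_{t=1}^TX_t\Big)-P^*\le K_0T^{-1/4}\log\frac{dr}\delta .$$

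## 5 Conclusion

We showed that reusing dual variables builds the optimality test of the convex program into AltSVM. With few steps per subproblem, the algorithm leaves points that fail this test by more than a small tolerance. With damping, a norm cap and averaging, it solves the convex program at any rank.

We have not proved convergence for the undamped steps, or without the cap, and we have not analyzed lock-free execution. The polynomial $K_0$ has not been optimized.

## A Proof of Theorem 3.1

The proof has two steps.

1. If the difference between two runs nearly follows a power iteration, then few perturbations lead to a bounded run.
2. Over $b$ half-rounds, the feedback through the dual variables is too weak to disturb that power iteration.

### A.1 Few perturbations lead to a bounded run

**Lemma A.1.** *Let $H=H(a)$ have $\sigma=\|H\|_{\rm op}\ge1$, let $b\ge1$, and let $Z$ be a fixed factor. Let $G$ be a measurable set of perturbations of the same type. Assign to each $\xi\in G$ matrices $Z_0=Z+\xi,Z_1,\dots,Z_b$ with $\|Z_b\|\le B$. Suppose that, for any two elements of $G$, the differences $\Delta_s=Z_s-Z_s'$ satisfy*
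$$\|\Delta_s-H\Delta_{s-1}\|\le\frac{\sigma^sN}{4b}\quad(1\le s\le b),\qquad N=\max_{0\le u\le b}\sigma^{-u}\|\Delta_u\| .$$
*Then $\Pr(\xi\in G)\le3B\sqrt{dr}\,\sigma^{-b}/\delta$.*

*Proof.* Let $Q$ be the factor of the given type whose first column is a leading unit singular vector of $A(a)$ and whose other columns vanish. Then $\|H^sQ\|=\sigma^s$.

Suppose two elements of $G$ differ by $xQ$. Unrolling the recursion gives $\|\Delta_s-xH^sQ\|\le\sigma^sN/4$. Hence $N\le\frac43|x|$, and
$$2B\ge\|\Delta_b\|\ge\tfrac23\sigma^b|x| .$$
So $G$ meets each line parallel to $Q$ in a set of diameter at most $3B\sigma^{-b}$. The ratio of the volumes of the unit balls in dimensions $\ell-1$ and $\ell$ is at most $\sqrt\ell$, and here $\ell\le dr$. Fubini's theorem completes the proof. ∎

### A.2 Comparing two runs

Relabel time $t$ as $0$. Put $H=H(a_0)$ and $\sigma=\max\{1,\|H\|_{\rm op}\}$. Consider two runs, one of them primed, with the same $a_{-1}$ and $a_0$ and the same comparisons drawn. Let
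$$\Delta_s=W_s-W_s',\qquad N_s=\max_{0\le u<s}\sigma^{-u}\|\Delta_u\| .$$

**Lemma A.2.** *Let $1\le s\le b$. Suppose that the primed run rests at time $0$, and that the rows of $W_0,\dots,W_{s-1}$ have norm at most $\rho$. Then*
$$\|\Delta_s-H\Delta_{s-1}-(\xi_s-\xi_s')\|\le\frac{\sigma^sN_s}{4b},$$
*and $\|Y-Y'\|\le2\sigma^sN_s$ throughout half-round $s$.*

*Proof.* Write $|W|\in\mathbb R^d$ for the vector of row norms of $W$. Inequalities between vectors are entrywise. Let $\chi_e\in\{0,1\}^d$ indicate the user and the two items of $e$. The entries of $H_e$ are bounded in absolute value by those of $\chi_e\chi_e^\top$, and $|H_eW|\le2\rho\chi_e$ whenever the rows of $W$ have norm at most $\rho$.

Let $M_u$ be the sum of $\chi_e\chi_e^\top$ over the steps of half-round $u$. It is symmetric and non-negative with row sums at most $3\nu$, so $\|M_u\|_{\rm op}\le3\nu$.

*The dual matrix moves slowly.* By (R1), (R2) and (2), every primed dual entry stays in $[0,\bar a]$, where $\bar a=6\rho^2/\lambda$. During half-round $u$, the entries of $H(a'-a'_{u-2})$ are therefore bounded in absolute value by those of $\bar aM_u$, a matrix of operator norm at most $18\kappa$. With (R1), this gives
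$$\|H(a_u')-H\|_{\rm op}\le\sqrt\kappa+18\kappa b\le2\sqrt\kappa\qquad(-1\le u\le b).\tag{3}$$

*The feedback is small.* For a step on $e$, let $f$ be the absolute difference between the values that the two runs write into $a_e$. Let $\phi_u$ be the sum of $2\rho f\chi_e$ over all steps of half-rounds $1,\dots,u$, with $\phi_0=0$.

At any moment of half-round $u\le s$, each non-zero $|a_e-a_e'|$ equals the $f$ of the latest step on $e$. Hence $|H(a-a')W_{u-1}|\le\phi_u$. Since $Y-Y'=H(a-a')W_{u-1}+H(a')\Delta_{u-1}$, we get
$$|Y-Y'|\le\psi_u:=\phi_u+|H(a'_{u-2})\Delta_{u-1}|+\bar aM_u|\Delta_{u-1}| .$$
By (3) and $0\le\phi_u\le\phi_s$,
$$\|\psi_u\|\le\|\phi_s\|+(1+2\sqrt\kappa+18\kappa)\,\sigma^sN_s.\tag{4}$$

After a step on $e$, the margins in the two runs differ by $\langle Y-Y',H_eW_{u-1}\rangle+\langle H_eY',\Delta_{u-1}\rangle$. So (2) gives $f\le\frac{4\rho}\lambda\chi_e^\top(\psi_u+|\Delta_{u-1}|)$, and therefore
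$$0\le\phi_u-\phi_{u-1}\le\frac{8\rho^2}\lambda M_u\big(\psi_u+|\Delta_{u-1}|\big).$$
Summing over $u\le s$ and using (4) yields
$$\|\phi_s\|\le24\kappa b\,\big(\|\phi_s\|+3\sigma^sN_s\big).$$
Since $24\kappa b\le\sqrt\kappa\le1/24$, it follows that $\|\phi_s\|\le4\sqrt\kappa\,\sigma^sN_s$. The second claim now follows from (4).

For the first claim, the matrix to be bounded equals
$$H(a_s-a_s')W_{s-1}+(H(a_s')-H)\Delta_{s-1}.$$
Its norm is at most $6\sqrt\kappa\,\sigma^sN_s\le\sigma^sN_s/(4b)$. ∎

### A.3 Completing the proof

For (a), condition on the past and on $\xi_1,\dots,\xi_b$. The probability bound is trivial if $\sigma_0<1$. Otherwise, let $G$ be the set of $\xi_0$ for which the run rests. By Lemma A.2, Lemma A.1 applies with $Z_s=W_s$ and $B=\rho\sqrt d$, which proves the bound.

That bound is at most $\pi$ when $\sigma_0^b\ge3\rho d\sqrt r/(\delta\pi)$. When $\sigma_0$ is smaller, Lemma 2.1(i) and $1/b\le48\sqrt\kappa$ give the displayed inequality.

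For (b), the scores at the stationary point minimize $P$, so $\sigma=1$ by Lemma 2.1(ii). Take the constant, unperturbed run as the primed run. We show by induction that $\|\Delta_s\|\le3b\delta$, starting from $\|\Delta_0\|\le\delta$. If this holds before time $s$, then the row condition of Lemma A.2 holds, and
$$\|\Delta_s\|\le(s+1)\delta+N_s/4\le3b\delta .$$
The same lemma puts the working factors within $6b\delta\le\rho/2$ of their stationary values. This gives (R2). Condition (R1) holds because the two dual vectors are equal and all margins are at most $\rho^2/2$ in absolute value. ∎

## B Proof of Proposition 3.2

### B.1 Construction

Group the items into $2n$ pairs. Give half of the users, and half of the pairs, the sign $s=+1$, and give the others $s=-1$. Each user compares the two items within all $n$ pairs of the same sign and within $n/5$ pairs of the opposite sign. Choose the latter cyclically, so that each pair is compared by $n/5$ users of the opposite sign. Every user prefers the first item of each pair. Thus $m=12n^2/5$. Take $\lambda=2\sqrt2\,\mu n$.

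For a pair $j$ with item values $v,v'$, use the orthonormal coordinates $\hat v_j=(v-v')/\sqrt2$ and $\check v_j=(v+v')/\sqrt2$. The margins are $\sqrt2\,u_i\hat v_j$. Put
$$z=\frac{4-5\mu}6\in\Big(\frac12,\frac23\Big),\qquad \omega^2=\frac z{\sqrt2},\qquad u_i=s_i\omega e^{x_i},\qquad \hat v_j=s_j\omega e^{y_j}.$$
Near $x=y=\check v=0$,
$$F=\sum_{\text{same}}(1-ze^{x_i+y_j})^2+\sum_{\text{opposite}}(1+ze^{x_i+y_j})^2+\frac{\lambda\omega^2}2\Big(\sum_ie^{2x_i}+\sum_je^{2y_j}\Big)+\frac\lambda2\|\check v\|^2 .$$

At the origin, the derivative in each $x_i$ and $y_j$ is $2nz\,[\,z-1+(1+z)/5+\mu\,]=0$. Each loss term has second derivative $4z^2\mp2z>0$ in $x_i+y_j$. The regularizer therefore makes the Hessian at least $\lambda I$ in the original coordinates, so this is a strict local minimum.

All $2n^2/5=m/6$ opposite-sign comparisons have negative margin, so the value $F^\circ$ at this point is at least $2n^2/5$. On the other hand, $u_i=\hat v_j=2^{-1/4}$ and $\check v=0$ give zero loss and $F=4\mu n^2$. Hence $F^\circ\ge P^*/(10\mu)$.

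### B.2 The two algorithms

For (i), note that within a constant distance of this point, $F$ is a quartic polynomial in $6n$ variables with coefficients $O(n)$. So $\frac\lambda2I\preceq\nabla^2F\preceq LI$ on a ball of radius $n^{-C_1}\le1/n$, where $L=n^{O(1)}$.

Each subproblem is globally $\lambda$-strongly convex, so an exact half-round moves the point by at most $\|\nabla F\|/\lambda$. Thus, for $C_2$ and $C$ large enough, a perturbed round that starts in the ball with $F-F^\circ\le n^{-C_2}$ stays in the ball.

The first half-round does not increase $F$ before its perturbation, and it leaves $\|\nabla_VF\|\le L\delta$ after it. The second then decreases $F$ by at least
$$\frac{\|\nabla_UF\|^2}{2L}\ge\frac{\lambda(F-F^\circ)-L^2\delta^2}{2L}.$$
The two perturbations add at most $n^{O(1)}\delta$ to $F$. For $C$ large enough, the bound $F-F^\circ\le n^{-C_2}$ is therefore preserved, which proves (i).

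For (ii), take $\rho=2$ and $\nu=\lceil3c_0n/\log^2n\rceil$, so that $b=\Theta(\sqrt{\mu/c_0}\,\log n)$. Each user or item takes part in $S/(2n)\le1.2\,c_0n/\log^2n$ steps per half-round on average. By Chernoff's bound, Assumption 3.1 holds with probability $1-o(1)$.

Condition (R1) holds at the start, and Lemma 2.1 shows that the dual matrix has norm at least $1/(10\mu)$. By Theorem 3.1(a), (R2) has probability at most $36\,n^{C+1}(10\mu)^b$. This tends to zero if $c_0$ is small enough. ∎

## C Proof of Theorem 4.1

### C.1 A sketch of the proof

1. Each half-round is approximately a stochastic gradient step on a Lagrangian.
2. The two dual vectors stay within about $\sqrt\eta$ of each other, although the algorithm never compares them.
3. The factors therefore follow a nearly symmetric power iteration. When $\sigma_t>1$ they grow until the cap rescales them, and on average the rescaling factor is almost $\sigma_t$ or more.
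4. In the Lagrangian, this rescaling pays for the violation of the dual constraint $\sigma_t\le1$.

Throughout, $K\ge1$ denotes a quantity bounded by a fixed polynomial in $m,S,R,\lambda,1/\lambda$. It may change from line to line. Put
$$\Lambda=\log\frac{dr}\delta,\qquad\gamma_t=\|a_t-a_{t-1}\|,\qquad p_t=\max\Big\{1,\frac{\|H(a_t)W_{t-1}\|}R\Big\},$$
so that $W_t=H(a_t)W_{t-1}/p_t+\xi_t$.

We have $\|W_t\|\le R+\delta\le2R$, so all margins are at most $6R^2$ in absolute value. As $\eta c\le1$, the dual vectors stay in the box $\mathcal B=[0,7R^2/c]^m$. Hence $\sigma_t,p_t\le K$, and during one half-round both $a$ and $Y$ move by at most $K\eta$.

### C.2 The dual vectors stay together

Define
$$\Phi_t(y)=D(y)-\langle W_t,H(y)W_{t-1}\rangle+\tfrac12\|W_t\|^2+\tfrac12\|W_{t-1}\|^2,\qquad L_t=\Phi_t(a_t).$$

**Lemma C.1.** *There are martingale differences $\zeta_t$ with $\|\zeta_t\|\le K$ such that, simultaneously for all $y\in\mathcal B$,*
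$$\|a_t-y\|^2\le q^2\|a_{t-2}-y\|^2+2\bar\eta\,\big[L_t-\Phi_t(y)+\langle\zeta_t,a_{t-2}-y\rangle+K\eta\big].\tag{5}$$

*Proof.* Let $h_t$ be the vector with entries $1-\langle Y,H_eW_{t-1}\rangle-ca_e$, evaluated at the start of half-round $t$. These entries change by at most $K\eta$ during the half-round. Taking positive parts is non-expansive, so a step on $e$ increases $\|a-y\|^2$ by at most $2\eta h_{t,e}(a_{t-2}-y)_e+K\eta^2$.

Let $\mathbf 1_e$ be the coordinate vector of $e$, and write the sum of $h_{t,e}\mathbf 1_e$ over the $S$ draws as $\frac Sm(h_t+\zeta_t)$. Then $\zeta_t$ has mean zero given the earlier half-rounds, and
$$\|a_t-y\|^2\le\|a_{t-2}-y\|^2+2\bar\eta\,\big[\langle h_t+\zeta_t,a_{t-2}-y\rangle+K\eta\big].$$
Since $\delta\le\eta$, we have $\|h_t-\nabla\Phi_t(a_{t-2})\|\le K\eta$. Also $|\Phi_t(a_{t-2})-L_t|\le K\eta$. Now apply the identity
$$\langle\nabla\Phi_t(a),a-y\rangle=\Phi_t(a)-\Phi_t(y)-\tfrac c2\|a-y\|^2$$
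at $a=a_{t-2}$. ∎

**Lemma C.2.** *For every $t$, $\mathbb E\gamma_t^2\le K\eta$.*

*Proof.* The factor $W_{t+1}-\xi_{t+1}$ minimizes $\frac12\|W\|^2-\langle W,H(a_{t+1})W_t\rangle$ over the ball of radius $R$. The competitor $W_{t-1}$ lies within $\delta$ of that ball. By the symmetry of $H(a_{t+1})$,
$$L_{t+1}\le\Phi_t(a_{t+1})+K\delta\le\Phi_t(a_{t-1})+K\eta .$$
Take $y=a_{t-1}$ in (5). This vector is determined before half-round $t$, so
$$\mathbb E\gamma_t^2\le q^2\,\mathbb E\gamma_{t-1}^2+2\bar\eta\,(\mathbb EL_t-\mathbb EL_{t+1}+K\eta).$$
Let $J_t=\mathbb E\gamma_t^2+2\bar\eta\,\mathbb EL_{t+1}$. Since $|L_t|\le K$ and $\gamma_0=0$,
$$J_t\le(1-c\bar\eta)J_{t-1}+K\eta\bar\eta,\qquad J_0\le K\eta.\tag{6}$$
Thus $J_t\le K\eta$ for all $t$, and the claim follows. ∎

### C.3 The power iteration tracks the operator norm

**Lemma C.3.** *For $0\le t_0<T$,*
$$\mathbb E\sum_{t=t_0+1}^T(\sigma_t-p_t)\le K\Lambda\Big(1+\sum_{t=t_0+1}^T(\mathbb E\gamma_t+\sqrt\eta)\Big).$$

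*Proof.* Let $\mathcal G_t$ be the history just before $\xi_t$ is drawn. Let $K_1$ be a sufficiently large polynomial in our parameters. Consider a $\mathcal G_t$-measurable block length $b$ such that either $b=1$ or $b(\gamma_t+\sqrt\eta)\le1/K_1$. We first show that
$$\mathbb E\Big[\sum_{s=1}^b(\sigma_{t+s}-p_{t+s})\,\Big|\,\mathcal G_t\Big]\le K\Lambda.\tag{7}$$

*Setting up one block.* The case $b=1$ is trivial. Otherwise, relabel $t$ as $0$ and put $H=H(a_0)$ and $\sigma=\sigma_0$. In every continuation of the run,
$$\|H(a_s)-H\|_{\rm op}\le\varepsilon:=K(\gamma_0+b\eta)\qquad(1\le s\le b).$$
The quantities $K$ in the proof of (7) do not depend on $K_1$. We may therefore choose $K_1$ so that $b\varepsilon$, $Kb^2\eta$ and $b\delta$ are all at most $1/100$.

The sum in (7) is then at most $1+b\sigma-\sum_sp_s$. This settles the case $\sigma\le1$, which includes a block starting at the initial time. Assume $\sigma>1$.

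We undo the rescaling. Let $g_0=1$, $g_s=p_1\cdots p_s$ and $Z_s=g_sW_s$. Then
$$Z_s=H(a_s)Z_{s-1}+g_s\xi_s,\qquad g_s=\max\{g_{s-1},\ \|Z_s-g_s\xi_s\|/R\}.\tag{8}$$
Since $p_s\le(\sigma+\varepsilon)(1+\delta)$,
$$g_s/g_u\le2\sigma^{s-u}\qquad(0\le u\le s\le b).\tag{9}$$

*Comparing two continuations.* Fix all randomness after $\xi_0$, and compare two values of $\xi_0$. Define $\Delta_s=Z_s-Z_s'$ and $N$ as in Lemma A.1. By (8) and $R\ge1$,
$$|g_s-g_s'|\le\max\big\{|g_{s-1}-g'_{s-1}|,\ \|\Delta_s\|+\delta|g_s-g_s'|\big\}.$$
Induction gives $|g_s-g_s'|\le2\sigma^sN$. From $g_u(W_u-W_u')=\Delta_u-(g_u-g_u')W_u'$ we then obtain
$$\|W_u-W_u'\|\le5R\,\sigma^uN/g_u .$$
Both $\Pi$ and the positive part are non-expansive, and all variables are bounded. Hence
$$\|a_s-a_s'\|\le(1+K\eta)\|a_{s-2}-a'_{s-2}\|+K\eta\|W_{s-1}-W'_{s-1}\| .$$
The two continuations share $a_{-1}$ and $a_0$. Unrolling and using (9) gives
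$$\|a_s-a_s'\|\le K\eta N\sum_{u<s}\frac{\sigma^u}{g_u}\le K\eta b\,\frac{\sigma^{s-1}N}{g_{s-1}} .$$
Finally, (8) gives
$$\Delta_s-H\Delta_{s-1}=(H(a_s')-H)\Delta_{s-1}+H(a_s-a_s')Z_{s-1}+(g_s-g_s')\xi_s .$$
As $\|Z_{s-1}\|\le2Rg_{s-1}$, the norm of this matrix is at most $(\varepsilon+K\eta b+2\delta)\sigma^sN\le\sigma^sN/(4b)$.

*Growth within the block.* Apply Lemma A.1 to $G=\{\xi_0:g_b\le e^{-2\Lambda}\sigma^b\}$, with $B=2Re^{-2\Lambda}\sigma^b$. It gives $\Pr(G)\le6R\delta$. So $G$ contributes at most $6R\delta(1+b\sigma)\le K$ to (7). Outside $G$, the arithmetic–geometric mean inequality gives
$$\sum_{s=1}^bp_s\ge b\,g_b^{1/b}\ge b\sigma e^{-2\Lambda/b}\ge b\sigma-2\Lambda\sigma .$$
This proves (7).

*Summing over blocks.* Partition $(t_0,T]$ into consecutive blocks. The block that follows time $t$ has length
$$b=\max\Big\{1,\Big\lfloor\frac1{K_1(\gamma_t+\sqrt\eta)}\Big\rfloor\Big\},$$
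except that the last block is cut off at $T$. The endpoints are stopping times for $(\mathcal G_t)$. By (7), the expectation in the lemma is at most $K\Lambda$ times the expected number of blocks.

Every block but the last satisfies $b(\gamma_t+\sqrt\eta)\ge1/(2K_1)$. Moreover, $|\gamma_s-\gamma_{s-1}|\le\|a_s-a_{s-2}\|\le K\eta$ and $b\le\eta^{-1/2}$, so $\gamma_t\le\gamma_s+K\sqrt\eta$ for every $s$ in the block. The number of blocks is therefore at most $1+K\sum_{s=t_0+1}^T(\gamma_s+\sqrt\eta)$. ∎

### C.4 Completing the proof

The assumption on $T$ gives $q^T\le\eta\le1/2$. Since $c\bar\eta/2\le1-q\le c\bar\eta$, the number $2\bar\eta\sum_{t=1}^Tq^{T-t}$ lies in $[1/c,4/c]$. In particular $w_1\le\dots\le w_T\le K\eta$.

Multiply (5) by $q^{T-t}$ and sum over $t$. The distances telescope, and for all $y\in\mathcal B$,
$$\frac c4\|a_T-y\|^2+\sum_tw_t\Phi_t(y)\le\sum_tw_tL_t+\sum_tw_t\langle\zeta_t,a_{t-2}\rangle+K\Big\|\sum_tw_t\zeta_t\Big\|+K\eta.\tag{10}$$
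The right side does not depend on $y$. Its second term has mean zero, and its third has mean at most $K(\sum_tw_t^2)^{1/2}\le K\sqrt\eta$.

For the first term, recall that $H(a_t)W_{t-1}=p_t(W_t-\xi_t)$, and that $\|W_t-\xi_t\|=R$ whenever $p_t>1$. Hence
$$L_t\le D(a_t)-(p_t-1)R^2+\tfrac12\big(\|W_{t-1}\|^2-\|W_t\|^2\big)+K\eta .$$
By Lemma 2.1(i) and $R^2\ge\|X^*\|_*$,
$$D(a_t)-(p_t-1)R^2\le P^*/\lambda+\|X^*\|_*(\sigma_t-p_t).$$

With $w_0=0$, any sequence $f_t$ satisfies
$$\sum_tw_tf_t=\sum_s(w_s-w_{s-1})\sum_{t\ge s}f_t,$$
and the coefficients $w_s-w_{s-1}$ are non-negative. For $f_t=\|W_{t-1}\|^2-\|W_t\|^2$, this sum is at most $Kw_T$. For $f_t=\sigma_t-p_t$, Lemmas C.2 and C.3 bound its mean by $K\Lambda(w_T+\sqrt\eta)$. So the right side of (10) has mean at most
$$P^*/\lambda+K\Lambda\sqrt\eta .$$

Now take $y=a(\bar X_T)\in\mathcal B$. By (1) and $\|X_t\|_*\le\frac12(\|W_t\|^2+\|W_{t-1}\|^2)$, we have $\sum_tw_t\Phi_t(y)\ge P(\bar X_T)/\lambda$. This gives the primal bound.

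Next take $y=a^*$, which lies in $\mathcal B$ because $\|X^*\|_*\le R^2$. Lemma 2.1(ii) gives $\Phi_t(a^*)\ge D(a^*)=P^*/\lambda$. This gives the dual bound. ∎

### C.5 Proof of Corollary 4.2

For the ordinary hinge loss, (1) holds with $c=0$ and the maximum taken over $\mathcal B=[0,1/\lambda]^m$. Lemma 2.1(i) holds for $a\in\mathcal B$. Clipping is non-expansive, so Lemmas C.1 and C.3 hold with the same proofs, now with $q=1$. Recursion (6) gives $\mathbb E\gamma_t^2\le K(\eta+\eta^2T)$ for $t\le T$.

Average (5) with equal weights, and argue as in Section C.4, taking $y$ to be a maximizer in (1) for the averaged scores. The expected suboptimality is at most
$$\frac K{\eta T}+\frac K{\sqrt T}+K\Lambda\Big(\frac1T+\sqrt\eta+\eta\sqrt T\Big).$$
For $\eta=T^{-3/4}$, this is at most $K\Lambda T^{-1/4}$. ∎
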